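# Estimation and Inference after Policy Selection in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ samples per state-action pair from a generative model, the return distribution of a fixed policy can be estimated at the rate $\widetilde O(n^{-1/2})$, where the number of states $|\mathcal S|$ enters only through logarithms. The same rate holds for the expected return of the policy $\hat\pi$ that is optimal in the empirical MDP. We show that these two facts cannot be combined. We construct two-action MDPs with smooth rewards in which $\hat\pi$ is unique, yet the certainty-equivalence estimate of its return distribution has error $\widetilde\Omega(\min\{1,\sqrt{|\mathcal S|/n}\})$ in the Wasserstein, Kolmogorov–Smirnov and total variation metrics. This is sharp. Moreover, every estimator based on the same data has worst-case error $\widetilde\Omega(\min\{1,\sqrt{|\mathcal S|}/n\})$, even for the variance of the return. If the planner randomly perturbs the rewards at scale $\xi$, then $|\mathcal S|$ is replaced by $\min\{|\mathcal S|,\log(1/\xi)\}$, and the first bound remains sharp. Our main tool shows that planning in an empirical MDP can run an arbitrary circuit on its own sample, despite the sampling noise in the transitions that perform the computation.

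## 1 Introduction

Distributional reinforcement learning describes a policy by the whole law of its return. An important use of this law is to report the risk of a policy before it is deployed. Such a policy has usually been learned from data, often the same data that are available for the report.

Zhang, Peng, Liang, Yang and Zhang [19] developed a statistical theory for the certainty-equivalence estimator $\hat\eta^\pi$ of the return distribution $\eta^\pi$. For a fixed policy and discount factor, they proved error bounds of order $\sqrt{\log|\mathcal S|/n}$ in three metrics and constructed confidence sets. For control, a footnote in their Section 1.1 suggests two stages: learn a near-optimal policy, then evaluate its return distribution. Their Remark 2.1 emphasizes that one dataset can serve every policy, and their closing section asks for guarantees beyond a fixed policy.

If the second stage uses fresh samples, the fixed-policy theory applies. There is good reason to expect that fresh samples are unnecessary. The empirically optimal policy $\hat\pi$ depends on the samples at a state-action pair only through a single number, the empirical $Q$-value of that pair. Agarwal, Kakade and Yang [1] used a one-dimensional dependence of this kind to show that data reuse costs only logarithmic factors for the expected return. We therefore ask two questions. a) Is $\hat\eta^{\hat\pi}$ as accurate as the estimate for a fixed policy? b) If not, can another estimator repair it? Both answers are negative.

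### 1.1 Our Contributions

We fix the discount factor and study the dependence on $|\mathcal S|$ and $n$. Our planner solves the empirical MDP exactly, after an optional random reward perturbation of size $\xi\ge0$. Let
$$\Lambda:=\min\{|\mathcal S|,\log(1/\xi)\},$$
so that $\Lambda=|\mathcal S|$ for the ordinary, unperturbed planner.

1. We determine the worst-case error of $\hat\eta^{\hat\pi}$. Up to logarithmic factors it is $\min\{1,\sqrt{\Lambda/n}\}$ in all three metrics of [19] (Theorems 3.1 and 3.2). Thus the unique empirically optimal policy can overfit as much as a policy chosen by an adversary who sees the data.
2. We prove the lower bound $\widetilde\Omega(\min\{1,\sqrt\Lambda/n\})$ for every estimator of $\eta^{\hat\pi}$ (Theorem 3.3). For the ordinary planner, constant accuracy requires $n=\widetilde\Omega(\sqrt{|\mathcal S|})$, whereas $n=O(\log|\mathcal S|)$ suffices for a fixed policy.
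3. We show that the Wasserstein confidence ball of [19], computed at $\hat\pi$, can have coverage at most $1/10$ at any nominal level (Corollary 4.1).
4. The technical core is a simulation theorem (Theorem 3.4). A selection rule computed by a layered circuit can be realized, on all but a small fraction of its outputs, by the unique optimal policy of an empirical MDP of nearly the same size.

### 1.2 Related Works

**Distributional Policy Evaluation.** Rowland et al. [13] and Peng, Zhang and Zhang [11] obtained the optimal horizon dependence for the $1$-Wasserstein problem of [19]. Recent work treats inference for quantile representations [3] and for online algorithms [10]. These are guarantees for a fixed policy. They transfer to learned policies, an extension discussed in [13], when evaluation uses independent samples. We know of no earlier lower bound that is polynomial in $|\mathcal S|$, per state-action pair, for evaluating the empirically optimal policy.

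**Model-based Planning and Uniform Evaluation.** The analysis in [1] bounds the error of the empirical value of $\hat\pi$ by $\widetilde O(n^{-1/2})$. Li et al. [7] introduced reward perturbation to cover the full range of sample sizes, and Zurek and Chen [20] showed that it is unnecessary for expected returns. Our upper bound adapts the arguments of [1, 7], and our lower bounds show that the perturbation cannot be dropped for return distributions. Evaluating all policies simultaneously is known to cost an extra factor $|\mathcal S|$ [16, 17]. Such results do not show that a planner selects one of the badly evaluated policies.

**Overfitting and Reliable Computation.** Dimension-dependent overfitting by natural algorithms is known in stochastic convex optimization [5], including through constructions that encode and decode the sample [8]. Elder [4] and Gastpar et al. [6] used algebraic codes to make the population value of a data-dependent query unpredictable. Our proof of Theorem 3.3 uses this idea in the form of Shamir's secret sharing [14]. Papadimitriou and Tsitsiklis [9] simulated circuits by MDPs with exactly known transitions. We also borrow digit extraction [2], the representation of piecewise linear circuits by differences of convex functions [18], and von Neumann's multiplexing [15, 12]. The new step is to obtain exact arithmetic from estimated transitions and to apply it to the sample itself.

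Section 2 sets up the problem. Section 3 states the estimation results, and Section 4 treats inference. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Setting and the Two-stage Procedure

We use the model of [19]. An MDP has finite state and action spaces $\mathcal S,\mathcal A$, known reward distributions on $[0,1]$, an unknown transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The law of $\sum_t\gamma^tR_t$ under a policy $\pi$ started at $s$ is $\eta^\pi(s)$.

The dataset contains $n$ independent next states for each pair $(s,a)$. Their empirical distributions form the kernel $\widehat P$ of the empirical MDP, whose return distributions are denoted by $\hat\eta^\pi(s)$.

Fix $\xi\in[0,1]$. The first stage adds independent $\mathrm{Uniform}[0,\xi]$ variables to the mean rewards of the empirical MDP. It outputs a deterministic policy $\hat\pi$ that maximizes the resulting expected return from every state. The second stage uses the same dataset to estimate $\eta^{\hat\pi}$, which is defined with the original rewards.

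The letters $c,C$ denote positive constants that depend only on $\gamma$, unless stated otherwise.

### 2.2 Metrics and Assumptions

We write $W_1$, $\mathrm{KS}$ and $\mathrm{TV}$ for the $1$-Wasserstein, Kolmogorov–Smirnov and total variation metrics. For laws $\mu,\nu$ on $[0,H]$,
$$|\mathsf{Var}(\mu)-\mathsf{Var}(\nu)|\le 2H\,W_1(\mu,\nu)\le 2H^2\,\mathrm{KS}(\mu,\nu)\le 2H^2\,\mathrm{TV}(\mu,\nu).\tag{1}$$
The first inequality follows from $\mathsf{Var}(X)=\frac12\mathbb E(X-X')^2$, where $X'$ is an independent copy of $X$. It therefore suffices to prove lower bounds for the variance.

The KS and TV results of [19] use the following conditions, respectively. The second implies the first.

**Assumption 1.** Every reward distribution has a density bounded by $C_R$.

**Assumption 2.** Every reward distribution has a density $p$ on $\mathbb R$ with weak derivative $p'$ and $\|p\|_1+\|p'\|_1\le M_R$.

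Given $n$, we call an MDP *regular* if it has two actions, satisfies both assumptions with absolute constants, and has a unique empirically optimal policy for every possible dataset. All our hard instances are regular. In particular, the failures below do not depend on a tie-breaking rule.

## 3 Statistical Analysis

### 3.1 Results on the Certainty-equivalence Estimator

Our first theorem shows that the two-stage procedure can understate the risk of the policy it selects.

**Theorem 3.1.** Let $n\ge C$, and let $|\mathcal S|$ and $\xi$ satisfy $\Lambda\ge C\log^3n$. There is a regular MDP with $|\mathcal S|$ states and a state $s_1$ such that, with probability at least $9/10$,
$$\mathsf{Var}\big(\eta^{\hat\pi}(s_1)\big)-\mathsf{Var}\big(\hat\eta^{\hat\pi}(s_1)\big)\ \ge\ c\min\left\{1,\sqrt{\frac{\Lambda}{n\log^3n}}\right\}.$$
By (1), the same bound with a smaller $c$ holds for the $W_1$, KS and TV errors.

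This rate is optimal up to logarithms.

**Theorem 3.2.** Let $\mathsf d$ be $W_1$, or KS under Assumption 1, or TV under Assumption 2. For every MDP and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\max_s\mathsf d\big(\hat\eta^{\hat\pi}(s),\eta^{\hat\pi}(s)\big)\le C\sqrt{\frac{\Lambda+\log(2|\mathcal S||\mathcal A|/\delta)}{n}}.$$
In the last two cases, $C$ also depends on $C_R$ or $M_R$.

For $\xi=0$, the bound of Theorem 3.2 holds for all deterministic policies at once. Theorem 3.1 says that restricting attention to the optimal one gains at most logarithmic factors. In contrast, a perturbation of size $\xi=1/n$ restores the fixed-policy rate, and it changes expected returns by at most $H/n$.

### 3.2 Results on Arbitrary Estimators

One might try to correct $\hat\eta^{\hat\pi}$ by cross-validation or a bootstrap. The next theorem limits every such method. The estimator may be randomized, and it may know $\hat\pi$, the perturbation, and the family of candidate MDPs.

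**Theorem 3.3.** Let $n\ge C$ and $\Lambda\ge\log^Cn$. There is a finite family of regular MDPs with $|\mathcal S|$ states and common rewards that has the following property. For every estimator $\hat v$, some member of the family satisfies
$$\mathbb P\left(\max_s\big|\hat v(s)-\mathsf{Var}(\eta^{\hat\pi}(s))\big|\ \ge\ c\min\left\{1,\frac{\sqrt\Lambda}{n\log^Cn}\right\}\right)\ge\frac25.$$
By (1), the same bound with a smaller $c$ holds for estimating $\eta^{\hat\pi}$ in $W_1$, KS or TV.

For the ordinary planner, this exceeds $n^{-1/2}$ by a polynomial factor whenever $n\le|\mathcal S|^{1-\epsilon}$ with $\epsilon>0$ fixed. This is the regime in which a rate independent of $|\mathcal S|$ matters most, since the kernel itself cannot yet be learned.

### 3.3 Empirical MDPs as Circuits

Both lower bounds come from one construction. A *circuit* has real inputs $z_1,\dots,z_K$ in layer $0$. Each later gate reads two gates $x,y$ of the preceding layer, possibly equal, and computes one of
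$$x+y+a,\qquad x-y+a,\qquad \max\{x,y\}+a,$$
where $a$ is a constant with $|a|\le n^2$. Fan-out is unrestricted. The *size* $T$ counts all gates, including inputs. There are $m$ distinct output gates $o_1,\dots,o_m$, which may lie in any layers. Copies, constants and Boolean operations are all available in this model.

Our MDP has *source* states $s_1,\dots,s_K$, *outcome* states $i\in[m]$, and an absorbing state $\perp$. Its actions are $0$ and $1$. The row $P_k:=P(\cdot\mid s_k,0)$ is a distribution on $[m]\cup\{\perp\}$, and its empirical version is $\widehat P_k$.

Given sets $F_1,\dots,F_d\subseteq[m]$, let $N_{kj}=n\widehat P_k(F_j)$. Let $B$ be the power of two in $[8n,16n)$. We say that a real number $z$ *encodes* $(N_1,\dots,N_d)\in\{0,\dots,n\}^d$ if
$$\Big|z-\sum_{j=1}^dN_jB^{1-j}\Big|\le B^{-d}.$$

**Theorem 3.4.** Let $n\ge C$. Fix sets $F_1,\dots,F_d$ and a circuit, and suppose that $\Lambda\ge C(Kd+T)\log(nT)$. One can specify an MDP on $|\mathcal S|$ states, apart from the rows $P_1,\dots,P_K$, that is regular for every choice of these rows.

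There is also a random set $\mathcal E\subseteq[m]$, determined by the samples from the other rows, with $\mathbb E|\mathcal E|\le m/1000$. For every dataset the following hold.

(a) There is $z\in\mathbb R^K$, with each $z_k$ encoding $(N_{k1},\dots,N_{kd})$, such that $\hat\pi(i)=o_i(z)$ whenever $i\notin\mathcal E$ and $o_i(z)\in\{0,1\}$.

(b) Let $I=\{i\in[m]:\hat\pi(i)=1\}$. For constants $v_0,v_1>0$ depending only on $\gamma$, and for every $k$,
$$\big|\mathsf{Var}(\eta^{\hat\pi}(s_k))-v_0-v_1P_k(I)\big|\le Cn^{-2},\qquad \big|\mathsf{Var}(\hat\eta^{\hat\pi}(s_k))-v_0-v_1\widehat P_k(I)\big|\le Cn^{-2}.$$

The single number through which a row influences $\hat\pi$ can hold the entire sample in its digits. Reading those digits requires exact addition. An MDP adds values by averaging over a random transition, and the weights of that average are corrupted by sampling.

We let the planner remove this noise. It chooses among several actions that each have a rare favorable transition. Typically the best action has seen that transition exactly once, so its empirical weight is exactly $1/n$. This device fails with a small constant probability, and we correct its failures by redundancy.

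## 4 Statistical Inference

Theorem 4.1 and Proposition 4.1 of [19] give a $W_1$ confidence ball for $\eta^\pi(s)$. It is centered at $\hat\eta^\pi(s)$, and its radius is calibrated by a plug-in Gaussian limit, which we recall in Appendix F.

**Corollary 4.1.** Let $\alpha\in(0,1)$ and $\min\{n,\Lambda/\log^3n\}\ge C/\alpha^2$. In the MDP of Theorem 3.1, the ball of nominal level $1-\alpha$ computed at $\hat\pi$ contains $\eta^{\hat\pi}(s_1)$ with probability at most $1/10$.

This does not contradict [19], where the MDP and the policy are fixed as $n\to\infty$. It shows that the coverage of that ball does not extend uniformly over MDPs to the selected policy, even when $n$ is any fixed power of $|\mathcal S|$.

## 5 Discussions

Reusing the planning data is essentially free for the mean of the return, but it can cost a polynomial in $|\mathcal S|$ already for the variance. Sample splitting or a small random reward perturbation removes this cost. By Theorem 3.3, a precaution must be taken when the policy is selected, because no later analysis of the same data can replace it.

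Our instances depend on $n$ and have exponentially small empirical action gaps. The proof of Theorem 3.2 shows that such small gaps are necessary.

Two questions remain open. We have not determined the dependence on the horizon. Also, the minimax error over all estimators lies between $\sqrt\Lambda/n$ and $\sqrt{\Lambda/n}$, up to logarithms and truncation at a constant, and we have not closed this gap.

## Appendix A. Some Basic Facts

The *action gap* of an MDP is the minimum over states of the difference between the largest and second largest optimal $Q$-values. The first lemma is a version of the separation lemma in [7].

**Lemma A.1.** Add independent $\mathrm{Uniform}[0,\xi]$ variables, with $\xi>0$, to the mean rewards of any MDP. For $\omega\ge0$, the action gap is at most $\omega$ with probability at most $H|\mathcal S||\mathcal A|\omega/\xi$.

*Proof.* Raise the reward at $(s,a)$ by $t>0$, and let $D\ge0$ be the resulting change in the optimal $Q$-function. Then $D(s,a)\ge t$, while $D\le\gamma\max D$ at every other pair. The maximum of $D$ is therefore attained at $(s,a)$, and the margin $Q(s,a)-\max_{a'\ne a}Q(s,a')$ increases by at least $t/H$.

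Given the other rewards, this margin lies in $[0,\omega]$ only when the reward at $(s,a)$ lies in an interval of length $H\omega$. A union bound finishes the proof. ∎

**Lemma A.2.** Let $n\ge16$, and fix an integer $t\in[1,n+1]$. There is a circuit of constant width and depth $O(\log^2n)$ that maps any $z$ encoding $(N_1,\dots,N_d)$ to $\mathbb 1\{N_1\ge t\}$ and $B(z-N_1)$. If $d\ge2$, the latter number encodes $(N_2,\dots,N_d)$.

*Proof.* We have $|z-N_1|\le n/(B-1)+1/B\le1/4$. If $u$ is within $1/4$ of an integer $N$, then for every integer $t'$,
$$\mathbb 1\{N\ge t'\}=\max\{2(u-t')+\tfrac32,0\}-\max\{2(u-t')+\tfrac12,0\}.\tag{2}$$
This gives the first output.

For the second, start from $u=z$. For $2^j=B/2,B/4,\dots,1$, use (2) to subtract $2^j$ from $u$ if its nearest integer is at least $2^j$. Multiplying the indicator by $2^j$ takes $j$ doublings. At the end $u=z-N_1$, and $\log_2B$ further doublings give $B(z-N_1)$. The last claim follows from the definition of encoding. ∎

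## Appendix B. Analysis of Theorem 3.4

**Rewards.** Fix a smooth symmetric density supported in $[-1/8,1/8]$, and let $Z$ have this density. The reward at $(s,a)$ has the law of $\frac12+r(s,a)+Z$. The one exception is action $1$ at an outcome state, where $Z$ is replaced by $2Z$. We will have $|r|\le1/4$, so rewards lie in $[0,1]$ and both assumptions hold with absolute constants.

Let $V$ be the optimal value function of the *empirical* MDP with rewards $r$. Dropping the constant $\frac12$ does not affect optimal policies. Unless specified otherwise, $r=0$, transitions are deterministic, and the two actions at a state coincide. In particular $V(\perp)=0$ and $|V|\le H$. Reward perturbations are added at the end of the construction.

**Sources and corridors.** Let $L$ be the least integer such that
$$\beta:=H\gamma^L\le B^{-d}/(2n^3).$$
Then $L=O(d\log n)$. For each $k$, add a path of $L$ states leading into $s_k$, called a corridor. Its first state $h_k$ satisfies
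$$V(h_k)=\gamma^LV(s_k),\qquad |V(h_k)|\le\beta.\tag{3}$$
Action $1$ at $s_k$ leads to $\perp$ and has $r=-1/8$. Both actions at outcome $i$ have
$$r(i)=\frac1{2n^2}\sum_{j=1}^d\mathbb 1\{i\in F_j\}B^{1-j}\in[0,n^{-2}].$$
Their successors are chosen below. In the rest of the MDP, transitions run from the outputs of the circuit toward the states $h_k$, so values propagate from inputs to outputs.

**Mixers.** Let $\tau$ be an integer, to be fixed in terms of $\gamma$, with $\gamma^{\tau+1}\le1/8$. Put $J=2^\tau$. Given states $x,y$ with $|V(x)|,|V(y)|\le\beta$, construct $\mathrm{Mix}(x,y)$ as follows.

- Add a state $x'$ that leads to $x$ with $r=3\gamma\beta$, and a state $y'$ that leads to $y$.
- Add a binary tree with $\tau$ levels of states, in which actions select children. The $J$ state-action pairs in its last level are called *trials*.
- Each trial leads to $x'$ with probability $p=J^{-2/3}/n$, and to $y'$ otherwise.
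- Both actions at the root have $r=-3\gamma^{\tau+1}\beta/n$.

We identify the mixer with its root. Since $V(x')>V(y')$, a best trial is one with the largest empirical probability $\hat p$ of reaching $x'$. Hence
$$V(\mathrm{Mix}(x,y))=\gamma^{\tau+1}\Big[\hat pV(x)+(1-\hat p)V(y)+3\beta\big(\hat p-\tfrac1n\big)\Big].\tag{4}$$
For every dataset, this has absolute value at most $4\gamma^{\tau+1}\beta\le\beta/2$.

Say that the mixer *fails* if $\hat p\ne1/n$. This requires either that no trial observes $x'$ or that some trial observes it at least twice. Thus
$$\mathbb P(\text{failure})\le e^{-Jnp}+J(np)^2/2=e^{-J^{1/3}}+J^{-1/3}/2\le J^{-1/3}.\tag{5}$$
Failure depends only on the samples at the mixer's own trials, so different mixers fail independently.

**Cells.** Take states $x_1,x_2,x_3$ with values in $[-\beta,\beta]$, and a number $a'$ with $|a'|\le\beta/2$. Add a state $u$ whose two actions lead to $x_1$ and $x_2$, and a state $u'$ that leads to $x_3$. A *cell* is
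$$\mathrm{Mix}\big(\mathrm{Mix}(\perp,u),\ \mathrm{Mix}(u',\perp)\big),$$
with $a'$ added to $r$ at its root. Its value always lies in $[-\beta,\beta]$. If none of its three mixers fails, (4) shows that its value is exactly
$$\lambda\big(\max\{V(x_1),V(x_2)\}+V(x_3)\big)+a',\qquad \lambda:=\gamma^{2\tau+3}\,\frac{n-1}{n^2}.\tag{6}$$

We arrange cells in levels. The states $h_k$ form level $0$, each cell reads states of the preceding level, and $\perp$ belongs to every level. By (3) and induction, all cell values lie in $[-\beta,\beta]$, whether or not mixers fail.

Put $\sigma=\gamma^{L+1}/(2n^3)$, and call $V/(\sigma\lambda^\ell)$ the *normalized value* at level $\ell$. By (6), a cell can copy a normalized value, add two of them, or take their maximum. It can also add any constant $a$ with $|a|\le n^2$, because $n^2\sigma\lambda^\ell\le\beta/2$.

**Gates.** An ordered pair of states in one level *represents* the difference of their normalized values. Suppose that $(x^+,x^-)$ and $(y^+,y^-)$ are the normalized values of pairs representing $x$ and $y$. The three gates are then represented by
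$$(x^++y^++a,\ x^-+y^-),\qquad (x^++y^-+a,\ x^-+y^+),$$
$$\big(\max\{x^++y^-,\,y^++x^-\}+a,\ x^-+y^-\big).$$
Each takes two levels of cells, after padding with copies. If none of its mixers fails, a gate acts exactly on whatever numbers its inputs represent.

**Error correction.** Append to each output $o_i$ a gate computing $o_i-\frac12$. The circuit now has at most $2T$ gates. Set
$$\theta=1/2000,\qquad w=\lceil2\theta^{-2}\log(2T/\theta)\rceil.$$
We make $w$ copies of each gate. All copies of input $k$ are the pair $(h_k,\perp)$.

A copy of any other gate is a *module*. It draws three pairs, each consisting of one copy of each parent gate, with all six choices independent and uniform. It applies the gate to each pair and returns the median of the three results. The median is a circuit of constant size, since
$$\mathrm{med}(x,y,u)=\max\{\min\{x,y\},\min\{\max\{x,y\},u\}\},\qquad \min\{x,y\}=x+y-\max\{x,y\}.$$
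All modules thus use the same number $c_1$ of levels and at most $c_0$ mixers, where $c_0,c_1$ are absolute constants. Fix $\tau$ large enough that also $c_0J^{-1/3}\le\theta/4$.

Call a module *tainted* if one of its mixers fails, or if at least two of its three pairs contain a tainted copy. Inputs are untainted. By induction, an untainted module represents the correct value of its gate on the input
$$z_k:=V(h_k)/\sigma,\qquad k=1,\dots,K.$$
Taint depends only on the wiring and the mixer failures, and not on $z$.

Condition on the wiring and failures in earlier layers, and suppose that both parents of a gate have at most $\theta w$ tainted copies. By (5), its modules are tainted independently, each with probability at most
$$\theta/4+3(2\theta)^2\le\theta/2.$$
By Hoeffding's inequality, more than $\theta w$ of them are tainted with probability at most $e^{-\theta^2w/2}$. A union bound shows that, with probability at least $1-\theta$, no gate has more than $\theta w$ tainted copies.

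For each outcome $i$, choose a uniform copy of the gate $o_i-\frac12$. Let actions $1$ and $0$ at $i$ lead to the first and second state of its representing pair, respectively. Let $\mathcal E$ be the set of outcomes whose chosen copy is tainted. Averaged over the wiring, $\mathbb E|\mathcal E|\le2\theta m$. We fix a wiring for which this bound holds.

**Proof of (a) before perturbation.** The successors of outcome $i$ are cells, so $|V(i)-r(i)|\le\beta$. Action $0$ at $s_k$ thus has value at least $-\beta$, and it beats action $1$ by at least $1/16$. By (3),
$$z_k=2n^3\sum_{i=1}^m\widehat P_k(i)V(i)=\sum_{j=1}^dN_{kj}B^{1-j}+e_k,\qquad |e_k|\le2n^3\beta\le B^{-d}.$$
So $z_k$ encodes the required counts, despite the feedback from the circuit to the sources.

If $i\notin\mathcal E$, the value of action $1$ minus that of action $0$ is $\gamma\sigma\lambda^\ell(o_i(z)-\frac12)$ for some $\ell\le c_1(T+1)$. When $o_i(z)\in\{0,1\}$, action $o_i(z)$ is therefore optimal with margin at least
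$$g:=\tfrac12\gamma\sigma\lambda^{c_1(T+1)}\ge n^{-C(d+T)}.$$

**Uniqueness and perturbation.** We have used $O(Kd\log n+T\log(2T))$ states. Add absorbing states to reach exactly $|\mathcal S|$.

Let $\xi_0=g/(8H)$. There are finitely many kernels with entries in $\frac1n\mathbb Z$. By Lemma A.1 with $\omega=0$, almost every vector in $[0,\xi_0]^{\mathcal S\times\mathcal A}$, when added to $r$, makes the optimal policy unique for all these kernels. Add one such vector permanently. The MDP is now regular for every choice of the rows $P_k$.

The hypothesis on $\Lambda$ gives $\xi\le\xi_0$. Our permanent change and the planner's perturbation together move each optimal $Q$-value by at most $2H\xi_0=g/4$. The decisions identified above are therefore preserved. This proves (a), and also shows that $\hat\pi(s_k)=0$.

**Proof of (b).** Run $\hat\pi$ from $s_k$ under either $P$ or $\widehat P$. Let $\chi$ indicate that the state at time $1$ lies in $I$. Let $Z_t$ be the reward noise variables, which are independent copies of $Z$ and independent of the states.

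After time $1$, the trajectory must cross a corridor before it can revisit a source or an outcome. Up to time $L$, it therefore meets only pairs with $|r|\le2n^{-2}$, and doubled noise can occur only at time $1$. Since $H\gamma^L=\beta\le n^{-2}$, the return is within $3Hn^{-2}$ of
$$G'=\frac H2+\sum_{t\ge0}\gamma^tZ_t+\gamma\chi Z_1\in[0,H].$$
Finally,
$$\mathsf{Var}(G')=\frac{\mathsf{Var}(Z)}{1-\gamma^2}+3\gamma^2\,\mathsf{Var}(Z)\,\mathbb E\chi,$$
and $\mathbb E\chi$ equals $P_k(I)$ or $\widehat P_k(I)$, according to the kernel. Inequality (1) gives (b). ∎

## Appendix C. Analysis of Theorem 3.1

Take $K=1$, $d=m\le n$ and $F_j=\{j\}$. Let $P_1$ be uniform on $[m]$, and write $N_i=N_{1i}$. Applying Lemma A.2 in sequence gives a circuit of size $O(m\log^2n)$ with outputs $o_i=\mathbb 1\{N_i\le n/m\}$. Theorem 3.4 thus applies with
$$m=\min\{n,\lfloor\Lambda/(C_1\log^3n)\rfloor\}$$
for a suitable constant $C_1$. The hypotheses allow us to assume $m\ge1000$.

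Put $D_i=1/m-N_i/n$ and $Y=\sum_i|D_i|$. Since $\sum_iD_i=0$, part (a) gives
$$P_1(I)-\widehat P_1(I)\ge\frac Y2-\sum_{i\in\mathcal E}|D_i|.\tag{7}$$

The variable $X=N_i-n/m$ has variance $v\ge n/(2m)\ge1/2$, and $\mathbb EX^4\le3v^2+v\le5v^2$. Hölder's inequality yields $\mathbb E|X|\ge v^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{v/5}$. Hence
$$\mathbb EY\ge\sqrt{m/(10n)}.$$
Changing one sample changes $Y$ by at most $2/n$, so the Efron–Stein inequality gives $\mathsf{Var}(Y)\le2/n$. By Chebyshev's inequality, $\mathbb P(Y<\mathbb EY/2)\le80/m$.

The set $\mathcal E$ is independent of the identically distributed variables $D_i$. The last sum in (7) therefore has mean at most $\mathbb EY/1000$, and it exceeds $\mathbb EY/8$ with probability at most $8/1000$.

Consequently, the right side of (7) is at least $\mathbb EY/8$ with probability greater than $9/10$. On this event, part (b) bounds the difference of the variances from below by $\frac{v_1}8\sqrt{m/(10n)}-2Cn^{-2}$. The theorem follows. ∎

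## Appendix D. Analysis of Theorem 3.2

For a deterministic policy $\pi$, let $\mu^\pi_{s,a,s'}$ be the law of $R+\gamma G$, where $R$ is the reward at $(s,a)$ and $G\sim\eta^\pi(s')$ is independent of $R$. Define the signed measure
$$\Delta^\pi_{s,a}=\sum_{s'}(\widehat P-P)(s'\mid s,a)\,\mu^\pi_{s,a,s'}.$$
We write $\|\cdot\|_{W_1}$ and $\|\cdot\|_{\mathrm{TV}}$ for the norms that induce the corresponding metrics.

**Reduction to residuals.** Let $\widehat{\mathcal T}^\pi$ be the empirical distributional Bellman operator. As in [19],
$$\hat\eta^\pi(s)-\eta^\pi(s)=\big[\widehat{\mathcal T}^\pi(\hat\eta^\pi-\eta^\pi)\big](s)+\Delta^\pi_{s,\pi(s)}.\tag{8}$$
If $f$ is $1$-Lipschitz, then $x\mapsto\mathbb Ef(R+\gamma x)$ is $\gamma$-Lipschitz. Thus the largest $W_1$ error is at most $H\max_{s,a}\|\Delta^\pi_{s,a}\|_{W_1}$.

The function $x\mapsto\mathbb P(R+\gamma x\in E)$ is $C_R$-Lipschitz for half-lines $E$ under Assumption 1. It is $M_R$-Lipschitz for all Borel sets $E$ under Assumption 2. By (8), the KS or TV error is then at most a constant times the largest $W_1$ error, plus $\max_{s,a}\|\Delta^\pi_{s,a}\|_{\mathrm{TV}}$. It remains to bound the residuals at $\pi=\hat\pi$.

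**The bound with $|\mathcal S|$.** For every $\pi$,
$$H^{-1}\|\Delta^\pi_{s,a}\|_{W_1}\le\|\Delta^\pi_{s,a}\|_{\mathrm{TV}}\le\mathrm{TV}\big(\widehat P(\cdot\mid s,a),P(\cdot\mid s,a)\big).$$
The right side has mean at most $\frac12\sqrt{|\mathcal S|/n}$, and one sample changes it by at most $1/n$. McDiarmid's inequality and a union bound over pairs give the claim.

**The bound with $\log(1/\xi)$.** First fix $\pi$ and $(s,a)$. Integrating the pointwise standard deviation of the distribution function gives $\mathbb E\|\Delta^\pi_{s,a}\|_{W_1}\le H/\sqrt n$. Under Assumption 1, the same argument for densities gives $\mathbb E\|\Delta^\pi_{s,a}\|_{\mathrm{TV}}\le HC_R/\sqrt n$. One sample changes either norm by at most $H/n$. By McDiarmid's inequality, each relevant norm satisfies
$$\mathbb P\Big(\|\Delta^\pi_{s,a}\|>C\sqrt{(1+t)/n}\Big)\le e^{-t},\qquad t>0.\tag{9}$$

Let $\omega=\xi\delta/(2H|\mathcal S||\mathcal A|)$. By Lemma A.1, the perturbed empirical MDP has action gap greater than $\omega$ with probability at least $1-\delta/2$. Denote its optimal $Q$-function by $Q$.

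Fix $(s,a)$. Let $Q_u$ solve the same Bellman optimality equations, except that the equation at $(s,a)$ is replaced by $Q_u(s,a)=u$. By contraction, $Q_u$ is unique and $\|Q_u-Q_{u'}\|_\infty\le|u-u'|$. It does not depend on the samples at $(s,a)$, and it equals $Q$ when $u=Q(s,a)\in[0,2H]$.

Take a grid in $[0,2H]$ of spacing at most $\omega/2$, and list one greedy policy of $Q_u$ for each grid point $u$. This list has $O(H/\omega)$ members and is independent of the samples at $(s,a)$. It contains $\hat\pi$ whenever the action gap exceeds $\omega$.

Apply (9) conditionally to each member, and take a union bound over the lists of all pairs. It suffices to take $t=C[\log(1/\xi)+\log(2|\mathcal S||\mathcal A|/\delta)]$, which completes the proof. ∎

## Appendix E. Analysis of Theorem 3.3

**The family.** Let $q$ be a prime with $7\le q\le4n$, to be chosen below, and put $\rho=q/(4n)$. The outcomes are the $m=q^2$ points of $\mathbb F_q^2$, and there are $K=10q$ sources. For a function $f_k:\mathbb F_q\to\mathbb F_q$, let $P_k$ give mass $1/(4n)$ to each point $(x,f_k(x))$ and mass $1-\rho$ to $\perp$.

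Let $U_k$ be the number of distinct first coordinates observed from source $k$. Its law does not depend on $f_k$. We have $\mathbb EU_k\le q/4$ and $\mathbb P(U_k=0)\le e^{-q/4}\le1/4$. Hence $\mathbb P(1\le U_k\le q/2)\ge1/4$, and some integer $\kappa\in[1,q/2]$ satisfies $\mathbb P(U_k=\kappa)\ge1/(2q)$.

Call source $k$ *critical* if $U_k=\kappa$. A critical source exists with probability at least $1-e^{-5}$. On that event, let $k^*$ be the first one.

The family consists of all choices
$$f_k(x)=b_kx^\kappa+p_k(x),\qquad b_k\in\{0,1\},\quad p_k\in\mathbb F_q[x],\quad \deg p_k<\kappa.$$
We use the prior under which all $b_k$ and $p_k$ are independent and uniform.

**The circuit.** Let $h$ be the polynomial of degree less than $\kappa$ that interpolates the observations from source $k^*$. We build a circuit that outputs $o_{(x,y)}=\mathbb 1\{h(x)=y\}$ whenever a critical source exists.

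For each $x$, include among the sets $F_j$ the column $\{x\}\times\mathbb F_q$. For each binary digit of the second coordinate, also include the part of that column where the digit is one. Then $d=O(q\log q)$. The indicators $\mathbb 1\{N_{kj}\ge1\}$ reveal which points were observed from source $k$, together with their labels. The circuit has four stages.

1. For all $k$ in parallel, keep a copy of $z_k$ and use Lemma A.2 repeatedly to accumulate $U_k$. This takes width $O(q)$ and depth $O(d\log^2n)$.

2. Use (2) and a scan over $k$ to compute $\iota_k=\mathbb 1\{k=k^*\}$. Since $0\le z_k+1\le B$, we can then compute
$$z_{k^*}=\sum_k\max\{z_k+1-B(1-\iota_k),0\}-1.$$
This takes width $O(q)$ and depth $O(q+\log n)$.

3. Store two tables indexed by $\mathbb F_q$ in binary, initially $h\equiv0$ and $\psi\equiv1$. Read $z_{k^*}$ one column at a time. If $x$ was observed with label $y$, perform Newton's interpolation update for all $u\in\mathbb F_q$ in parallel:
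$$h(u)\leftarrow h(u)+\frac{y-h(x)}{\psi(x)}\psi(u),\qquad \psi(u)\leftarrow(u-x)\psi(u).$$
Here $\psi(x)\neq0$, because $\psi$ vanishes only at previously observed points. Field operations have Boolean circuits of size polynomial in $\log q$. Both the width and the depth of this stage are therefore $q\log^{O(1)}n$.

4. Perform the $q^2$ tests $h(x)=y$ in parallel.

It follows that Theorem 3.4 applies whenever $\Lambda\ge q^2\log^{C_2}n$, for a constant $C_2$. Put
$$q_0=\min\Big\{4n,\ \sqrt{\Lambda/\log^{C_2}n}\Big\}.$$
The hypotheses make $q_0$ large. By Bertrand's postulate, we may choose $q\in[q_0/4,q_0]$.

**The hidden bit determines the variance.** Suppose that a critical source exists, and write $b=b_{k^*}$. If $b=0$, then $h=f_{k^*}$. If $b=1$, then $f_{k^*}-h$ is monic of degree $\kappa$, so the two functions agree only at the $\kappa\le q/2$ observed points.

The index $k^*$ and the set $\mathcal E$ are jointly independent of the polynomials, and each $f_k(x)$ is uniform on $\mathbb F_q$. Conditionally on the existence of a critical source, we therefore have
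$$\mathbb EP_{k^*}(\mathcal E)=\rho\,\mathbb E|\mathcal E|/m\le\rho/1000.$$
Outside an event of probability at most $8/1000$, we have $P_{k^*}(\mathcal E)\le\rho/8$. Theorem 3.4(a) then gives
$$P_{k^*}(I)\ge\tfrac78\rho\ \text{ if }b=0,\qquad P_{k^*}(I)\le\tfrac58\rho\ \text{ if }b=1.$$
For $n\ge C$, the remainder in Theorem 3.4(b) is at most $v_1\rho/16$. So if $\hat v$ has error less than $v_1\rho/16$, comparing $\hat v(s_{k^*})$ with $v_0+\frac34v_1\rho$ identifies $b$.

**The data do not reveal the bit.** Condition on the first coordinates of all source samples, including which samples equal $\perp$. This fixes $k^*$. For either value of $b$, the labels at the $\kappa$ observed points are uniform on $\mathbb F_q^\kappa$, because evaluation at these points is a bijection on polynomials of degree less than $\kappa$. All other samples, the perturbation, and the estimator's randomness are independent of $f_{k^*}$.

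Given that a critical source exists, every guess of $b$ is thus wrong with probability $1/2$. Under the prior, the error of $\hat v$ is at least $v_1\rho/16$ with probability at least
$$\tfrac12(1-e^{-5})-\tfrac8{1000}>\tfrac25.$$
The same holds for some member of the family. Substituting $\rho\ge q_0/(16n)$ proves the theorem. ∎

## Appendix F. Omitted Proof in Section 4

*Proof of Corollary 4.1.* For a deterministic policy $\pi$, the ball of [19] has radius $\hat z/\sqrt n$. Here $\hat z$ is the $(1-\alpha)$-quantile, given the data, of
$$X=\Big\|\sum_{t\ge0}\big[(\widehat{\mathcal T}^\pi)^t\,\widehat{\mathbb G}\big](s_1)\Big\|_{W_1},\qquad \widehat{\mathbb G}(s)=\sum_{s'}Y_{s,s'}\,\hat\mu^\pi_{s,\pi(s),s'}.$$
The laws $\hat\mu^\pi$ are those of Appendix D with $\hat\eta^\pi$ in place of $\eta^\pi$. The vector $(Y_{s,s'})_{s'}$ is centered Gaussian, with the covariance of a single multinomial draw from $\widehat P(\cdot\mid s,\pi(s))$.

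Fix the data and $\pi=\hat\pi$. The distribution function of $\widehat{\mathbb G}(s)$ has variance at most $1/4$ at each point, so $\mathbb E\|\widehat{\mathbb G}(s)\|_{W_1}\le H/2$. For any vector $\nu$ of signed measures with total mass zero,
$$\big\|[\widehat{\mathcal T}^\pi\nu](s)\big\|_{W_1}\le\gamma\sum_{s'}\widehat P(s'\mid s,\pi(s))\,\|\nu(s')\|_{W_1}.$$
Hence $\mathbb EX\le H^2/2$. By Markov's inequality, the radius is at most $H^2/(2\alpha\sqrt n)$ for every dataset.

By Theorem 3.1, the $W_1$ error is at least $c\,n^{-1/2}\min\{n,\Lambda/\log^3n\}^{1/2}$ with probability at least $9/10$. Under the hypothesis of the corollary, this exceeds the radius. ∎
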